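# SMOOTH CAUSAL OBSERVERS FOR NONLINEAR TIME-VARYING SYSTEMS: AN EXACT EXISTENCE CONDITION AND THE WORST-CASE ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study locally Lipschitz, forward complete, time-varying systems of dimension $n$ whose initial state lies in a given increasing union of compact sets, for instance an open or a closed set. By an observer we mean a single causal differential equation, without output feedthrough, whose estimate converges from every initialization, uniformly on these compact sets and on bounded sets of initializations. We prove that an observer exists if and only if the system is detectable, in the same uniform sense, from every starting time. The observer can then be chosen smooth and of order $2n+2$, and for every $n$ some smooth detectable system has no observer of smaller order. Order $n+2$ suffices for systems with linear output that satisfy the Lyapunov-type hypothesis from which Boskos and Tsinias obtained a switching sequence of noncausal observers.

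**Mathematics Subject Classifications.** 93B07, 93B53, 93C10

## I. INTRODUCTION

Boskos and Tsinias [5, Proposition 2.3] gave a Lyapunov-type condition under which the state of a time-varying system with linear output can be recovered without a bound on its initial value. Their estimator is an infinite switching sequence of systems, whose gains are functionals of the output and use its future values. The causal version [5, Proposition 5.3] needs a stronger hypothesis and still switches. The extensions [6],[17] to further triangular systems also rely on switching for global estimation, and [17], which admits inputs, estimates a delayed state. A different scheme for a class of observable systems appears in [18].

Single causal observers are known under observability assumptions [2],[11]. The closest to ours are the Kazantzis–Kravaris/Luenberger observers, which consist of a stable filter and a static map. For backward distinguishable autonomous systems they use $2n+2$ states per output [1], a number reduced to $2n+1$ in [7]. See [3] for time-varying systems and [4] for set-valued estimates when distinguishability fails. The necessity of detectability is classical [16], and converses are known for full information estimators, which store the whole output record [13].

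The systems studied here are

$$\dot x=f(t,x),\qquad y=h(t,x),\qquad t\ge0,\ x\in\mathbb R^n,\ y\in\mathbb R^k. \tag{1.1}$$

Under the standing assumptions and definitions given below, we obtain the following.

- In Section II, we show that (1.1) has an observer if and only if it is detectable. There is then a smooth observer of order $2n+2$, whatever the number of outputs (Proposition 2.1).
- In Section III, we show that under the hypothesis of [5, Proposition 2.3], switching and anticipation can both be replaced by a two-dimensional linear filter. This gives a smooth observer of order $n+2$ (Proposition 3.1).
- In Section IV, we show that the order $2n+2$ is optimal among all observers, whatever their structure (Proposition 4.1).

Section V treats the composite systems of [5] and the triangular systems

$$\dot x_i=f_i(t,x_1,\dots,x_i)+\alpha_i(t,x_1)x_{i+1}\ \ (i<n),\qquad \dot x_n=f_n(t,x),\qquad y=x_1. \tag{1.2}$$

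These are existence results. The gains may grow very fast with time, and no bound on the sensitivity to noise is claimed.

*Notations and Definitions*

A prime denotes transposition, $|\cdot|$ is the Euclidean or the induced norm, and $B_R$ is the closed ball of radius $R$ about the origin. Smooth means $C^\infty$. The maps $f,h$ are continuous, and locally Lipschitz in $x$ uniformly on bounded time intervals. As in [5], the design may depend on the initial time of (1.1), which we take to be $0$.

The initial state lies in a nonempty set $M\subset\mathbb R^n$. For $a\in M$, the solution $x_a$ with $x_a(0)=a$ is assumed to exist on $[0,\infty)$, and $y_a$ is its output. Except in Proposition 3.2, we assume that

$$M=\bigcup_{m\ge1}K_m,\qquad K_1\subset K_2\subset\cdots\ \text{ nonempty and compact}, \tag{1.3}$$

and we fix these sets. If $M$ is open or closed, they can be chosen so that every compact subset of $M$ lies in one of them. We write

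$$d_{s,t}(a,b):=\int_s^t|y_a(r)-y_b(r)|\,dr,$$

$$\omega_m(s,t):=\max\{|x_a(t)-x_b(t)|:\ a,b\in K_m,\ d_{s,t}(a,b)=0\}.$$

**Definition 1.1.** *System (1.1) is detectable if $\omega_m(s,t)\to0$ as $t\to\infty$, for every $m$ and every $s\ge0$.*

**Definition 1.2.** *Consider a system*

$$\dot\zeta=g(t,\zeta,y),\qquad \hat x=\psi(t,\zeta),\qquad \zeta\in\mathbb R^N, \tag{1.4}$$

*with $g,\psi$ continuous and $g$ locally Lipschitz in $\zeta$. A run of level $m$ is a solution driven by some $y_a$, $a\in K_m$, and started at a time $s\in[0,m]$ from a state in $B_m$. We call (1.4) an observer of order $N$ if all runs exist for all later times and, for every $m$, the error $|\hat x(t)-x_a(t)|$ tends to zero uniformly over the runs of level $m$.*

A run of level $m$ is also a run of every higher level.

## II. THE GENERAL CASE

The observer stores quantized samples of the output. A continuous quantizer must sometimes return a non-integer value, but we arrange that each trajectory meets at most $n$ such faults in each time window. The samples are then stored in a code that tolerates these faults.

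We begin with two lemmas. The first is a version of Browder's selection argument [8].

**Lemma 2.1.** *Let $X$ be a compact metric space, $\pi:X\to\mathbb R^p$ a continuous map, and $\mathcal C$ a nonempty convex subset of a vector space. For $u\in X$ let $\mathcal C(u)\subset\mathcal C$ be convex. Assume that $\{u:c\in\mathcal C(u)\}$ is open for each $c\in\mathcal C$, and that on each fibre of $\pi$ the sets $\mathcal C(u)$ have a common element. Then there are finitely many $c_j\in\mathcal C$ and a smooth partition of unity $(\theta_j)$ on $\mathbb R^p$ such that $\sum_j\theta_j(\pi(u))c_j\in\mathcal C(u)$ for all $u\in X$.*

**Proof.** The sets $O_c:=\mathbb R^p\setminus\pi(\{u:c\notin\mathcal C(u)\})$ are open and cover the compact set $\pi(X)$. Each contains the complement of $\pi(X)$, so finitely many of them cover $\mathbb R^p$. Take a subordinate partition of unity and use convexity. ∎

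The second lemma uses a general position argument familiar from dimension theory.

**Lemma 2.2.** *Let $0\le T_1<T_2<\cdots\to\infty$ and $\delta_m>0$. There are times $T_1<t_1<t_2<\cdots\to\infty$, avoiding any prescribed countable set, and smooth maps $q_i:\mathbb R^k\to[0,Q_i]$, $\chi_i:\mathbb R^k\to[0,1]$ with the following properties. Call $i$ a fault for $a$ if $\chi_i(y_a(t_i))\neq0$.*

*(a) The map $q_i$ is integer-valued on $\{\chi_i<1\}$.*

*(b) Each $a\in K_m$ has at most $n$ faults $i$ with $t_i\in[T_m,T_{m+2}]$.*

*(c) Let $a,b\in K_m$, $T_m\le s\le t\le T_{m+2}$ and $d_{s,t}(a,b)\ge\delta_m$. Then some $i$ with $s<t_i<t_{i+1}<t$ is a fault for neither $a$ nor $b$ and satisfies $q_i(y_a(t_i))\ne q_i(y_b(t_i))$.*

**Proof.** The outputs $y_a$, $a\in K_m$, are uniformly bounded and equicontinuous on the window $[T_m,T_{m+2}]$. Hence there is $\gamma_m>0$ such that, in the situation of (c), some component of $y_a-y_b$ has modulus at least $\gamma_m$ on an open subinterval of $(s,t)$ of length $\gamma_m$. Choose the $t_i$ so that every open interval of length $\gamma_m$ in this window contains at least $(2n+1)k+1$ of them.

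Say that $m$ is relevant for $i$ if $t_i\in[T_m,T_{m+2}]$. Let $c(i)\in\{1,\dots,k\}$ be congruent to $i$ modulo $k$, and put

$$\ell_i(y):=\lambda_i y^{c(i)}-\vartheta_i,$$

where $y^c$ is the $c$-th component of $y$ and $\lambda_i\ge2/\gamma_m$ for all relevant $m$.

For any $n+1$ distinct indices, the map $a\mapsto(\lambda_iy_a^{c(i)}(t_i))_i$ is Lipschitz on each $K_m\subset\mathbb R^n$. The image of $M$ is therefore a null set in $\mathbb R^{n+1}$. Consequently, for almost every $(\vartheta_i)\in[0,1]^{\mathbb N}$, no $a\in M$ has $\ell_i(y_a(t_i))\in\mathbb Z$ for more than $n$ indices. Fix such a sequence. By compactness there is $\eta_m\in(0,1/2)$ such that no $a\in K_m$ has $\operatorname{dist}(\ell_i(y_a(t_i)),\mathbb Z)\le\eta_m$ for more than $n$ indices of the $m$-th window.

Given $i$, let $\eta$ be the least relevant $\eta_m$. Choose $\chi_i$ equal to $1$ where $\operatorname{dist}(\ell_i,\mathbb Z)\le\eta/2$, and to $0$ where this distance is at least $\eta$. Choose $q_i$ equal to

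$$\min\{Q_i,\max\{0,\lfloor\ell_i\rfloor+Q_i/2\}\}$$

where the distance is at least $\eta/2$. Here $Q_i$ is an even integer so large that the truncation is inactive at $y_a(t_i)$ for $a\in K_m$ and relevant $m$. Then (a) and (b) hold.

For (c), the subinterval found above contains $t_i$ and $t_{i+1}$ for at least $2n+1$ indices $i$ with the appropriate component. One of these is a fault for neither $a$ nor $b$. For it, the two values of $\ell_i$ differ by at least $2$, so the two values of $q_i$ differ. ∎

**Proposition 2.1.** *Under (1.3), system (1.1) has an observer if and only if it is detectable. In that case it has an observer*

$$\dot\zeta=G(t,y),\qquad \hat x=\psi(t,\zeta),\qquad\zeta\in\mathbb R^{2n+2}, \tag{2.1}$$

*with $G$ and $\psi$ smooth.*

**Proof.** Start an observer at time $s$ from $0$. If $d_{s,t}(a,b)=0$, it gives the same estimate at time $t$ for $a$ and $b$. Necessity follows from the triangle inequality.

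Assume now detectability. Choose $T_1=2$ and $T_{m+1}\ge T_m+1$ such that $\omega_m(T_m,t)<1/m$ for $t\ge T_{m+1}$. By compactness there is $\delta_m>0$ such that, for $a,b\in K_m$ and $t\in[T_{m+1},T_{m+2}]$,

$$d_{T_m,t}(a,b)<\delta_m\ \Longrightarrow\ |x_a(t)-x_b(t)|<1/m. \tag{2.2}$$

Apply Lemma 2.2. Let $m(i)$ be the largest $m$ with $T_m\le t_i$, and let $i^*$ be the largest index with $t_{i^*}\le T_{m(i)+2}$.

Choose intervals $I_i=[t_i,t_i+\tau_i]\subset[t_i,t_{i+1})$ so short that $\chi_i(y_a(\cdot))$ varies by less than $1$ on $I_i$ for all $a\in K_{m(i)}$. If $i$ is not a fault for such an $a$, then by (a) the function $q_i(y_a(\cdot))$ is a constant integer on $I_i$. Let $\rho_i\ge0$ be smooth, supported in $I_i$, with integral $1$. Define

$$G(t,y):=\sum_i\rho_i(t)\,q_i(y)\,\Lambda_iv_i,\qquad v_i:=(1,i,i^2,\dots,i^{2n+1})', \tag{2.3}$$

where the constants are chosen recursively so that

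$$\Lambda_i>(1+i^*)^{2n+1}\Big(2m(i)+\sum_{l<i}Q_l\Lambda_l|v_l|\Big). \tag{2.4}$$

The vectors $v_i$ will be used as in the erasure decoding of Reed–Solomon codes [14].

**Claim:** If two runs $\zeta,\tilde\zeta$ of level $m$, driven by $y_a$ and $y_b$, coincide at a time $t\in[T_{m+1},T_{m+2}]$, then $|x_a(t)-x_b(t)|<1/m$.

Suppose not, so that $d_{T_m,t}(a,b)\ge\delta_m$ by (2.2). If $\zeta_0,\tilde\zeta_0$ are the initial states of the runs, then

$$0=\zeta_0-\tilde\zeta_0+\sum_{t_l<t}\gamma_l\Lambda_lv_l,\qquad|\gamma_l|\le Q_l. \tag{2.5}$$

Let $J$ consist of the faults for $a$ or $b$ with $t_l\in[T_m,t)$, together with the last index for which $t_l<t$. By (b), $J$ has at most $2n+1$ elements. For $l\notin J$ with $t_l\in[T_m,t)$, we have $I_l\subset[T_m,t]$, and $\gamma_l$ is the integer $q_l(y_a(t_l))-q_l(y_b(t_l))$. By (c), one of these integers is nonzero. Let $i$ be the largest index for which this happens.

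Let $c\in\mathbb R^{2n+2}$ be the coefficient vector of the polynomial $p(X)=\prod_{j\in J}(X-j)$. Then $c'v_l=p(l)$, $|p(i)|\ge1$ and $|c|\le(1+i^*)^{2n+1}$. Multiply (2.5) by $c'$. Every term with $l>i$ vanishes, because either $l\in J$ or $\gamma_l=0$. We obtain

$$\Lambda_i\le|c|\Big(2m+\sum_{l<i}Q_l\Lambda_l|v_l|\Big).$$

Since $m\le m(i)$, this contradicts (2.4) and proves the claim.

Now let $X$ be the product of $[T_{m+1},T_{m+2}]$ with the compact set of data $(s,\zeta_0,a)$ of the runs of level $m$. Apply Lemma 2.1 with $\pi=(t,\zeta(t))$, taking for $\mathcal C(u)$ the open ball of radius $1/m$ about $x_a(t)$. The claim gives the condition on the fibres. We get a smooth map $\psi_m$ such that

$$|\psi_m(t,\zeta(t))-x_a(t)|<1/m$$

for all runs of level $m$ and all $t\in[T_{m+1},T_{m+2}]$. By compactness this persists on an open interval $O_m$, with $[T_{m+1},T_{m+2}]\subset O_m\subset(T_{m+1}-1,T_{m+2}+1)$.

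Put $O_0=(-\infty,T_2)$ and $\psi_0=0$. Let $\psi=\sum_m\theta_m(t)\psi_m$, where $(\theta_m)$ is a smooth partition of unity subordinate to $(O_m)$. For any fixed level and all large $t$, the error is at most $\max\{1/m:t\in O_m\}$, which tends to zero. ∎

**Remark 2.1.** The variable $\bar\zeta=e^{-t}\zeta$ obeys $\dot{\bar\zeta}=-\bar\zeta+e^{-t}G(t,y)$. Thus (2.1) can also be written as an exponentially stable linear filter followed by a static map.

## III. SYSTEMS WITH LINEAR OUTPUT

In this section $h(t,x)=H(t)x$ with $H$ continuous, and we make the following hypothesis.

**A** *For every $R>0$, the solutions $x_a$, $a\in M\cap B_R$, are uniformly bounded on bounded time intervals, and there is $C\ge1$ with the following property. For all $\xi>0$, $s\ge0$ and $b\in M\cap B_R$, there is a symmetric $P\in C^1([s,\infty);\mathbb R^{n\times n})$ such that*

$$|P(s)|\le1,\qquad P(t)\ge C^{-2}I,\qquad\lim_{t\to\infty}\lambda_{\min}(P(t))=\infty, \tag{3.1}$$

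$$e'\dot P(t)e+2e'P(t)\big(f(t,x_a(t)+e)-f(t,x_a(t))\big)\le0, \tag{3.2}$$

*the latter whenever $t\ge s$, $a\in M\cap B_R$, $y_a(t)=y_b(t)$, $H(t)e=0$ and $|e|\le\xi$.*

**Remark 3.1.** The hypotheses of [5, Proposition 2.3], namely $M$-forward completeness and A3, imply A. In the notation of that paper, take $\bar t_0=s$, $y=y_b$ and

$$P(t)=L^{-1}P_R(t)\exp\Big(2\int_s^td_R(r)\,dr\Big),\qquad C=\sqrt L\,e^{\varepsilon_R}.$$

Then (3.1) follows from [5, (2.6a,b)], and (3.2) from [5, (2.5), (2.6c)]. Unlike A3, hypothesis A allows $P$ to depend on the entire future of the output.

**Lemma 3.1.** *Assume A. For $b\in M\cap B_R$ and $s\ge0$ there is a function $\gamma:[s,\infty)\to(0,C]$, tending to zero, such that*

$$|x_a(t)-x_b(t)|\le\gamma(t)|x_a(s)-x_b(s)|\quad\text{if }a\in M\cap B_R\text{ and }d_{s,t}(a,b)=0. \tag{3.3}$$

*This holds for any $M$. Under (1.3), the system is moreover detectable.*

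**Proof.** Take $P$ for some $\xi>C\sup_{a\in M\cap B_R}|x_a(s)-x_b(s)|$, and put $e=x_a-x_b$. By (3.2), applied at $x_b$, the function $e'Pe$ does not increase on $[s,t]$ as long as $|e|\le\xi$. During that time $|e|\le C|e(s)|<\xi$, so the bound $\xi$ is never reached. This gives (3.3) with $\gamma=\lambda_{\min}(P)^{-1/2}$.

If detectability fails, there are $m$, $s$, $\varepsilon>0$, points $a_l,b_l\in K_m$ and times $t_l\to\infty$ with $d_{s,t_l}(a_l,b_l)=0$ and $|x_{a_l}(t_l)-x_{b_l}(t_l)|\ge\varepsilon$. Applying (3.3) from each starting time in $[s,t_l]$ gives $|x_{a_l}-x_{b_l}|\ge\varepsilon/C$ on that interval. A limit pair $(a,b)$ then has equal outputs and satisfies $|x_a-x_b|\ge\varepsilon/C$ on $[s,\infty)$. This contradicts (3.3). ∎

We next put the Luenberger-type systems of [5] in a form to which Lemma 2.1 applies. Fix a compact set $K\subset M\cap B_R$, a compact time interval and a number $\eta>0$. Let $\mathcal C$ be the convex set of pairs $(P,U)$, where $P$ is a smooth positive definite matrix function on $\mathbb R$ and $U:\mathbb R\times\mathbb R^n\to\mathbb R^n$ is smooth with compact support. For $s\le t$ in the fixed interval and $a\in K$, say that $(P,U)$ *serves* $(s,t,a)$ if

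$$|P(s)|<2,\qquad P(r)>\tfrac1{2}C^{-2}I\quad(s\le r\le t), \tag{3.4a}$$

$$\int_s^t\max_{|e|\le1}\Big\{e'\dot P(r)e+2e'\big(U(r,x_a(r)+e)-P(r)\dot x_a(r)\big)\Big\}\,dr<\eta^2. \tag{3.4b}$$

These conditions are convex in $(P,U)$ and open in $(s,t,a)$.

**Lemma 3.2.** *Assume A.*

*(i) Let $(P,U)$ serve $(s,t,a)$, and let $z$ solve $dz/dr=P(r)^{-1}U(r,z)$. If $|z(s)-x_a(s)|\le E$ and $\eta\le E\le1/(3C)$, then $|z-x_a|<3CE$ on $[s,t]$.*

*(ii) There is $\delta>0$ such that, for all $s\le t$ in the fixed interval and all $b\in K$, a single pair serves every $(s,t,a)$ with $a\in K$ and $d_{s,t}(a,b)<\delta$.*

**Proof.** (i) Put $e=z-x_a$. The integrand in (3.4b) is nonnegative, and it bounds the derivative of $e'Pe$ as long as $|e|\le1$. During that time

$$|e|^2\le2C^2(2E^2+\eta^2)<9C^2E^2\le1,$$

so the estimate holds on all of $[s,t]$.

(ii) We first serve the compact set of those $a\in K$ with $d_{s,t}(a,b)=0$. If $s=t$, take $(I,0)$. Otherwise take $P$ from A with $\xi=1$, and put

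$$U(r,z)=P(r)f(r,z)+\kappa H(r)'\big(y_b(r)-H(r)z\big).$$

The expression in braces equals $D(r,a,e)-2\kappa|H(r)e|^2$, where $D$ is the left side of (3.2). On the compact set where $D\ge\eta^2/(2(t-s))$, the quantity $|H(r)e|$ has a positive lower bound. For large $\kappa$, the integral in (3.4b) is therefore at most $\eta^2/2$. Approximating $P$ in $C^1([s,t])$, and $U$ uniformly on the compact set involved, gives a suitable pair in $\mathcal C$.

If no $\delta$ works, there are triples $(s_l,t_l,b_l)$ for which $\delta=1/l$ fails, and we may assume that they converge to $(s,t,b)$. The pair just constructed for $(s,t,b)$ fails to serve some $(s_l,t_l,a_l)$ with $d_{s_l,t_l}(a_l,b_l)<1/l$. A limit point $a$ of $(a_l)$ has $d_{s,t}(a,b)=0$, which contradicts the openness of (3.4). ∎

**Proposition 3.1.** *Assume (1.3) and A. Then (1.1) has an observer*

$$\dot z=g(t,z,w,y),\qquad\dot w=-\lambda(t)w+G(t,y),\qquad\hat x=z, \tag{3.5}$$

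*with $(z,w)\in\mathbb R^n\times\mathbb R^2$ and with $g$, $G$ and $\lambda\ge0$ smooth.*

**Proof.** One component of $w$ stores the samples, and the other indicates from which time on they can be trusted. Each fault multiplies the error bound by a fixed factor, whereas a long interval without faults makes the error small.

*Step 1: constants.* Let $C_m$ be the constant of A for a ball containing $K_m$, and put $D_m=(3C_m)^{2n+2}$. Choose a decreasing sequence $\varepsilon_m>0$ with $D_m\varepsilon_m\le1/m$, and let $\eta_m=\varepsilon_{m+1}/(2D_m)$.

By Lemma 3.1 we can choose $2=T_1<T_2<\cdots$ so that $[T_m,T_{m+1}]$ consists of $n+1$ consecutive *blocks* $[S,S']$, each of length at least $1$ and with $\omega_m(S,S')<\eta_m/2$. Take $\delta_m$ from Lemma 3.2(ii) for $K_m$, $[T_m,T_{m+1}]$ and $\eta_m$. Decrease it so that, on each of these blocks,

$$a,b\in K_m,\ \ d_{S,S'}(a,b)<\delta_m\ \Longrightarrow\ |x_a(S')-x_b(S')|<\eta_m/2. \tag{3.6}$$

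Apply Lemma 2.2, with sampling times different from the endpoints of the blocks.

The right side of (3.5) is set to zero up to $T_1$. Suppose it has been defined up to $T_m$, and let $Z$ be the compact set of states at time $T_m$ of the runs of level $m$. We now define it on $[T_m,T_{m+1}]$, dropping the index $m$ from $K,C,\eta,\delta$.

*Step 2: the memory.* Fix a block $[S,S']$. Renumber its sampling times as $t_1<\dots<t_l$, and put $t_0=S$, $t_{l+1}=S'$. Choose constants $\Lambda_i>2+\sum_{j<i}Q_j\Lambda_j$. For $w_0\in[-1,1]^2$ and $a\in K$, define

$$w_i=(\varphi_i,\mu_i):=w_{i-1}+G_i(y_a(t_i)),\qquad G_i:=(4^i\chi_i,\ \Lambda_iq_i).$$

Let $\sigma$ be a smooth nondecreasing function that equals $S$ on $(-\infty,2]$ and equals $t_i$ on $[4^i-1,2\cdot4^i]$ for $1\le i\le l$. Write $\sigma(w)=\sigma(\varphi)$ for $w=(\varphi,\mu)$, and $\sigma_i=\sigma(w_i)$. Since $-1\le\varphi_{i-1}\le\varphi_i\le2\cdot4^i$, we have

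$$\sigma_0=S,\qquad\sigma_{i-1}\le\sigma_i\le t_i,\qquad\sigma_i=\sigma_{i-1}\ \text{ unless $i$ is a fault for }a. \tag{3.7}$$

If the sample $q_j(y_a(t_j))$ is not an integer, then $\chi_j(y_a(t_j))=1$, and hence $\sigma_j=t_j$. Thus all samples with $\sigma_i<t_j\le t_i$ are integers. It follows that

$$(w_0,a)\text{ and }(\tilde w_0,b)\text{ give the same }w_i\ \Longrightarrow\ d_{\sigma_i,t_{i+1}}(a,b)<\delta. \tag{3.8}$$

Indeed, otherwise Lemma 2.2(c) shows that the samples differ at some $j\le i$ with $t_j>\sigma_i$. At the last such $j$ they differ by at least $1$, and the choice of $\Lambda_j$ gives $\mu_i\neq\tilde\mu_i$.

For $0\le i\le l$, apply Lemma 2.1 to the compact set of triples $(w_0,a,s)$ with $\sigma_i\le s\le t_i$. Take $\pi=(w_i,s)$, and let $\mathcal C(u)$ consist of the pairs serving $(s,t_{i+1},a)$. The condition on the fibres holds by (3.8) and Lemma 3.2(ii). We obtain pairs $(P,U)$, depending smoothly on $(w,s)\in\mathbb R^3$, such that

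$$\text{the pair at }(w_i,s)\text{ serves }(s,t_{i+1},a)\text{ for all }s\in[\sigma_i,t_i]. \tag{3.9}$$

The field $V_i(r,z;w,s):=P^{-1}U$ is smooth and vanishes for $z$ outside a fixed compact set. Denote its flow from time $r$ to time $r'$ by $\Gamma_i^{w,s}(r',r)$, and put $\Gamma_i^w:=\Gamma_i^{w,\sigma(w)}$.

If $\varphi_l\le2$, then $\sigma_l=S$. Hence (3.6), (3.8) and Lemma 2.1 also give a smooth map $p:\mathbb R^2\to\mathbb R^n$ with

$$|p(w_l)-x_a(S')|<\eta/2\qquad\text{whenever }\varphi_l\le2. \tag{3.10}$$

*Step 3: an impulsive system.* Between $t_i$ and $t_{i+1}$, let

$$\dot z=V_i(t,z;w,\sigma(w)),\qquad\dot w=0. \tag{3.11}$$

At the times $t_i$ we perform *moves*. A move is the flow, over an auxiliary time $\theta\in[0,1]$, of a smooth field depending on $(\theta,z,w,y)$, with $t$ and $y$ frozen. Variables that are not mentioned stay constant. The blocks are treated in succession, so the states arising from $Z\times K$ at any stage form a compact set.

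- At $S$, let $dw/d\theta=-\kappa w$. Here $\kappa$ is so large that every state arising from $Z\times K$ ends with $w\in[-1,1]^2$.

- At $t_i$, $1\le i\le l$, first let $dw/d\theta=G_i(y)$. Then move $z$ along
$$z(\theta)=\Gamma_i^{w,s}(t_i,s)\circ\Gamma_{i-1}^{\,w-G_i(y)}(s,t_i)\,(z(0)),\qquad s=t_i-\theta\,(t_i-\sigma(w)). \tag{3.12}$$
This is an isotopy of $\mathbb R^n$ that starts at the identity, is fixed outside a compact set, and is smooth in $(\theta,w,y)$. It is therefore the flow of a smooth field.

- At $S'$, let $dz/d\theta=\bar\kappa\,\alpha(\varphi)(p(w)-z)$. Here $\alpha:\mathbb R\to[0,1]$ is smooth, equals $1$ on $(-\infty,1]$ and vanishes on $[2,\infty)$. The constant $\bar\kappa>0$ is so large that $e^{-\bar\kappa}|z-p(w)|\le\eta/2$ for all states arising from $Z\times K$ just before this move.

*Step 4: the error of the impulsive system.* Consider a solution starting in $Z$ at time $T_m$ and driven by $y_a$, $a\in K$.

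**Claim:** Suppose a block contains $\nu$ faults for $a$, and the error at its beginning is at most $E$, where $E\ge\eta$ and $(3C)^{\nu+2}E\le1$. Then the error is at most $(3C)^{\nu+2}E$ throughout the block, moves included, and at most $(3C)^{\nu+1}E$ at its end.

To see this, put $z_0^*=z(S)$ and $z_i^*=\Gamma_{i-1}^{w_{i-1}}(\sigma_i,\sigma_{i-1})z_{i-1}^*$. We show by induction that

$$z(t)=\Gamma_i^{w_i}(t,\sigma_i)z_i^*\qquad\text{between }t_i\text{ and }t_{i+1}. \tag{3.13}$$

This is clear for $i=0$. If it holds for $i-1$, then (3.12) becomes

$$z(\theta)=\Gamma_i^{w_i,s}(t_i,s)\,\Gamma_{i-1}^{w_{i-1}}(s,\sigma_{i-1})\,z_{i-1}^*,\qquad s\in[\sigma_i,t_i], \tag{3.14}$$

and the value at $\theta=1$ gives (3.13) for $i$.

By (3.7), $z_i^*=z_{i-1}^*$ and $\sigma_i=\sigma_{i-1}$ unless $i$ is a fault. Thus (3.9) and Lemma 3.2(i) give $|z_i^*-x_a(\sigma_i)|\le(3C)^\nu E$ for every $i$. One further application of that lemma bounds the error in (3.13) by $(3C)^{\nu+1}E$. Two applications bound the error in (3.14) by $(3C)^{\nu+2}E$. By (3.10), the last move either leaves $z$ fixed or moves it along a segment towards a point within $\eta/2$ of $x_a(S')$. The claim follows.

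There are $n+1$ blocks and at most $n$ faults in total. Applying the claim block by block gives:

(I) If the error at $T_m$ is at most $\varepsilon_m$, it is at most $D_m\varepsilon_m\le1/m$ throughout $[T_m,T_{m+1}]$.

At least one block contains no fault. There $\varphi_l=\varphi_0\le1$, so the last move leaves an error below $\eta$, whatever the earlier error was. Applying the claim to the remaining blocks gives:

(II) From every state in $Z$, the final error at $T_{m+1}$ is at most $D_m\eta=\varepsilon_{m+1}/2$.

*Step 5: removal of the impulses.* Execute each move on a real time interval of length $\tau$. Place these intervals in the order of the moves, next to the corresponding instant and inside the corresponding block. On each of them use the current output $y(t)$ and a smooth increasing parametrization $\theta(t)$ whose derivatives all vanish at the endpoints. Multiply the fields in (3.11) by smooth cutoffs with values in $[0,1]$, which vanish on these intervals and equal $1$ at distance greater than $\tau$ from them.

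The resulting system is smooth, has the form (3.5), and its right side vanishes to infinite order at $T_m$ and $T_{m+1}$. It has no finite escape time, since the equation for $w$ is linear and each field for $z$ is compactly supported or affine in $z$.

There are finitely many pieces, and the functions $x_a,y_a$, $a\in K$, are equicontinuous on $[T_m,T_{m+1}]$. By continuous dependence, as $\tau\to0$ the solutions converge piece by piece to those of the impulsive system, uniformly on $Z\times K$. During a move, the two are compared at equal values of $\theta$. Fix $\tau$ so small that (I) holds with the bound $2/m$ and (II) with the bound $\varepsilon_{m+1}$.

This completes the induction. Every run of level $m_0$ has error at most $2/m$ on $[T_m,T_{m+1}]$ for all $m>m_0$. ∎

**Remark 3.2.** The system $\dot x=0$, $y=x$, with $M=\mathbb R^n$, satisfies A. It has no observer of order less than $n$: by the Borsuk–Ulam theorem, at each time such an observer would have the same state for two antipodal unit vectors $\pm a$. The worst-case order under A thus lies between $n$ and $n+2$. We do not determine its exact value.

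In [5], the set $M$ need not satisfy (1.3), and the dynamics of an estimator may be arbitrary functionals of the output. Switching and anticipation can be removed in that setting too.

**Proposition 3.2.** *Assume A, with $M$ an arbitrary nonempty set. To each output $y$ one can assign a continuous function $u_y$, with $u_y(t)$ depending only on $y|_{[0,t]}$, such that every solution of $\dot z=-z+u_{y_b}(t)$ satisfies $z(t)-x_b(t)\to0$, for every $b\in M$.*

**Proof.** For each $R$, the derivatives $\dot x_a$, $a\in M\cap B_R$, are uniformly bounded on bounded intervals. We can therefore choose $0=s_0<s_1<\cdots\to\infty$ so that, for every $b\in M$, the oscillation of $x_b$ on $[s_{i-1},s_{i+1}]$ tends to zero.

As a function of $y|_{[0,s_i]}$, select $a_i\in M$ that reproduces this record and whose norm is within $1$ of the infimum among such points. If $y=y_b$, then $|a_i|\le|b|+1$, and (3.3) gives $x_{a_i}(s_i)-x_b(s_i)\to0$.

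Let $\tilde x=a_0$ on $[0,s_1]$. On $[s_i,s_{i+1}]$, $i\ge1$, let $\tilde x$ run smoothly along the segment from $x_{a_{i-1}}(s_{i-1})$ to $x_{a_i}(s_i)$, with zero velocity at both ends. Then $\tilde x$ is causal and $\tilde x-x_b\to0$. Take $u_y=\tilde x+\dot{\tilde x}$. ∎

## IV. OPTIMALITY OF THE ORDER

The obstruction to a smaller order in Proposition 2.1 is a linking phenomenon. Let $V=\{0,\dots,n\}\times\{1,2,3,4\}$, viewed as an array with $n+1$ rows. Let $L\subset\mathbb R^V$ consist of the nonnegative vectors with sum $1$ and at most one nonzero entry in each row. Call $A\subset V$ *balanced* if it has two elements in each row, and let $L_A$ be the set of vectors of $L$ supported in $A$. For balanced $A$, the set $L_A$ is a finite union of $n$-simplices, and these sets cover $L$.

**Fact I:** Let $N\le2n+1$. There is no continuous $\Psi:L\to\mathbb R^N$ such that, for every balanced $A$, the map

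$$L_A\times L_{V\setminus A}\ni(u,v)\mapsto\Psi(u)-\Psi(v) \tag{4.1}$$

takes values in $\mathbb R^N\setminus\{0\}$ and is null-homotopic there.

This is a form of a known higher-dimensional extension of the Conway–Gordon–Sachs theorem; see [9],[12],[15]. The Appendix contains a proof of the version stated here.

**Proposition 4.1.** *For every $n\ge1$ there is a smooth, forward complete, detectable system (1.1), with scalar output, $M=\mathbb R^n$ and $K_m=B_m$, that has no observer of order less than $2n+2$.*

**Proof.** *Step 1: three functions.* List the balanced sets as $A_1,\dots,A_{\bar p}$. Choose disjoint nondegenerate closed intervals $J_1<\dots<J_{\bar p}$ in $(0,1)$. Let $W,S:\mathbb R\to\mathbb R$ be smooth, nondecreasing, and constant on each of $(-\infty,0]$ and $[1,\infty)$. We require that $W^{-1}(p)=J_p$, that $S$ equals $p-1$ on the left third of $J_p$ and $p$ on its right third, and that $S$ is locally constant outside the $J_p$. We regard $W$ and $S$ as functions of $a\in\mathbb R^n$ through its first coordinate $a_1$.

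Let $U_p$ be a smooth map from $\mathbb R^n$ into the affine space of vectors supported in $A_p$ with sum $1$, such that the image of the box

$$(\text{left third of }J_p)\times[0,1]^{n-1}$$

contains $L_{A_p}$. To obtain it, map disjoint small simplices of this box affinely onto the simplices of $L_{A_p}$, and patch the affine maps by a partition of unity. Define $\tilde U_p$ in the same way from $V\setminus A_p$ and the right third of $J_p$. Choose a smooth $Y:\mathbb R^n\to\mathbb R^V$ that vanishes for $a_1\notin(0,1)$ and satisfies

$$Y=(p-S)U_p+(S-p+1)\tilde U_p\qquad\text{for }a_1\in J_p.$$

These functions have two properties.

(i) If $Y(a)=Y(b)$ and $W(a)=W(b)$, then $S(a)=S(b)$. Indeed, where $W=p\in\{1,\dots,\bar p\}$ we have $S=p-1+\sum_{v\notin A_p}Y^v$, and on every other level set of $W$ the function $S$ is constant.

(ii) For $u\in L_{A_p}$ and $v\in L_{V\setminus A_p}$, there are $a,b\in[0,1]^n$ with
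$$(Y,W,S)(a)=(u,p,p-1),\qquad(Y,W,S)(b)=(v,p,p).$$

*Step 2: the system.* For $j\ge1$, let $Y_j,W_j,S_j$ be the compositions of $Y,W,S$ with the map $a\mapsto(2^ja_1-1,a_2,\dots,a_n)$. They satisfy (i), and they satisfy (ii) with $a,b$ in

$$\Omega_j:=[2^{-j},2^{1-j}]\times[0,1]^{n-1}.$$

For $l\ne j$, the functions $Y_l,W_l,S_l$ are constant on $\Omega_j$.

Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,3/4]$ and to $1$ on $[1,\infty)$. Take nonzero smooth functions $\rho_0$, $\rho_v$ ($v\in V$) and $\rho_*$ with disjoint supports. The support of $\rho_*$ lies in $(1/2,3/4)$, and the others lie in $(0,1/2)$. With $e_1$ the first unit vector, define

$$x_a(t)=e^{-t}a+e_1\sum_{j\ge1}\chi(t-j)S_j(a), \tag{4.2a}$$

$$y_a(t)=\sum_{j\ge1}\Big(\rho_0(t-j)\sum_{l<j}S_l(a)+\sum_{v\in V}\rho_v(t-j)Y_j^v(a)+\rho_*(t-j)W_j(a)\Big). \tag{4.2b}$$

The sums are locally finite in $t$. Each $S_j$ is a bounded nondecreasing function of $a_1$, so $a\mapsto x_a(t)$ is a diffeomorphism of $\mathbb R^n$. Thus (4.2) gives the solutions and outputs of a smooth forward complete system (1.1).

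Let $t\in[j,j+1)$ with $j\ge2$, and suppose $y_a=y_b$ on $[t-2,t]$. The output on $[j-1,j]$, together with (i), shows that $\sum_{l<j}S_l$ has the same value at $a$ and $b$. If $\chi(t-j)\neq0$, the output on $[j,t]$ also gives $S_j(a)=S_j(b)$. Hence $x_a(t)-x_b(t)=e^{-t}(a-b)$, and the system is detectable.

*Step 3: the contradiction.* Suppose there is an observer of order $N\le2n+1$, and start it at time $0$ from $0$. Choose $j$ so that the error is less than $1/2$ for all $t\ge j$ and $a\in[0,1]^n$. Put $s=j+1/2$.

For $a\in\Omega_j$, the output on $[0,s]$ is an affine function of $Y_j(a)$ alone. By (ii), every point of $L$ occurs as such a value. Hence there is a continuous $\Psi:L\to\mathbb R^N$ with

$$\zeta(s)=\Psi(Y_j(a))\qquad\text{whenever }a\in\Omega_j,\ Y_j(a)\in L.$$

Fix $p$. For $u\in L_{A_p}$ and $v\in L_{V\setminus A_p}$, take $a,b\in\Omega_j$ as in (ii). After time $s$, the output of a point of $\Omega_j$ depends only on $W_j$ and $S_j$. The outputs of $a$ and $b$ on $[s,\infty)$ are therefore two signals $y^-$ and $y^+$, independent of $u$ and $v$, which agree on $[s,j+1]$. Let $\Phi_t^\pm:\mathbb R^N\to\mathbb R^N$ be the solution maps of the observer from $s$ to $t$ under these signals.

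For $t\ge j+1$, the first coordinate of $x_b(t)-x_a(t)$ is $1+e^{-t}(b_1-a_1)\ge1$. Both errors are less than $1/2$, so

$$\Phi_t^-(\Psi(u))-\Phi_t^+(\Psi(v))\neq0. \tag{4.3}$$

This also holds for $t\in[s,j+1]$, since an equality there would persist until $j+1$. Thus (4.3), for $t\ge s$, is a homotopy in $\mathbb R^N\setminus\{0\}$ that starts at the map (4.1) for $A=A_p$.

Finally, let $B$ be a ball about $0$ containing $\Psi(L)$. By Definition 1.2, for large $t$ all runs started in $B$ at time $s$ and driven by $y_a$ or $y_b$ have error less than $1/2$. For such $t$, the sets $\Phi_t^-(B)$ and $\Phi_t^+(B)$ are disjoint. Consequently

$$\Phi_t^-(\theta\Psi(u))-\Phi_t^+(\theta\Psi(v)),\qquad1\ge\theta\ge0,$$

continues the homotopy, within $\mathbb R^N\setminus\{0\}$, to a constant map. Since $p$ was arbitrary, this contradicts Fact I. ∎

**Corollary 4.1.** *For $n\ge2$ there is a smooth, forward complete, detectable system on $M=\mathbb R^n$, whose output is one state coordinate, with no observer of order less than $2n$. For $n\ge3$ it does not satisfy A.*

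**Proof.** Take (4.2) in dimension $n-1$, append the coordinate $e^{-t}a_0+y_a(t)$, and use it as the output. Since $y_a$ vanishes at integer times, the output on any interval of length $2$ determines $a_0$. The new system is therefore detectable. Restricting one of its observers to $a_0=0$ gives an observer for (4.2), so the order is at least $2(n-1)+2$. The last assertion follows from Proposition 3.1. ∎

## V. COMPOSITE AND TRIANGULAR SYSTEMS

The proofs of Corollary 3.1 and Proposition 4.1 in [5] verify A3 for the systems concerned. Remark 3.1 and Proposition 3.1 therefore give the following.

**Corollary 5.1.** *Assume (1.3). The composite systems of [5, Corollary 3.1] and the triangular systems of [5, Proposition 4.1] have smooth observers (3.5) of order $n+2$.*

For (1.2), the result of [5] requires each $\alpha_i(t,y_a(t))$ to be nonzero almost everywhere, and its causal version requires this at every time. Proposition 2.1 needs much less and gives any rate of convergence.

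**Proposition 5.1.** *Consider (1.2) with $C^1$ data, forward complete from a set $M$ satisfying (1.3). Assume that, for every $a\in M$, there are arbitrarily large times $t$ with $\prod_{i<n}\alpha_i(t,y_a(t))\neq0$. Then for every smooth $\gamma:[0,\infty)\to[1,\infty)$ there is a smooth observer of order $2n+2$ such that $\gamma(t)|\hat x(t)-x_a(t)|\to0$, uniformly over the runs of each level.*

**Proof.** Fix $m$ and $s$. By compactness there is $T$ such that, for every $a\in K_m$, the product is nonzero on some open subinterval of $(s,T)$. If $d_{s,T}(a,b)=0$, the first $n-1$ equations of (1.2) show successively that all coordinates of $x_a$ and $x_b$ agree on that subinterval. Hence $\omega_m(s,t)=0$ for $t\ge T$.

The system with state $\gamma(t)x$ and the same output is therefore detectable. Apply Proposition 2.1 to it and divide the estimate by $\gamma(t)$. ∎

**Example 5.1.** Consider

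$$\dot x_1=1+\big(\max\{0,\sin x_1\}\big)^2x_2,\qquad\dot x_2=x_2,\qquad y=x_1,$$

with $M=\mathbb R^2$. The system is forward complete. If $x_1(0)=\pi$, the coefficient of $x_2$ in the first equation vanishes on $[0,\pi]$, so [5, Proposition 4.1] does not apply. The coefficient cannot vanish for all large $t$, because $x_1$ would then increase with unit speed and $\sin x_1$ would become positive. Proposition 5.1 thus gives a smooth observer of order $6$ with any prescribed rate of convergence.

## APPENDIX

**Proof of Fact I.** Suppose $\Psi$ exists. We may assume $N=2n+1$. Let $X$ be the simplicial complex of those $w\in\mathbb R^V$ with $\sum_v|w^v|=1$ that have at most one positive and at most one negative entry in each row. It is the union, over balanced $A$, of the subcomplexes

$$X_A=\{\lambda u-(1-\lambda)v:\ u\in L_A,\ v\in L_{V\setminus A},\ 0\le\lambda\le1\}.$$

Each $X_A$ is a join of $n+1$ four-cycles, hence a sphere of dimension $2n+1$. A point of $X$ determines $\lambda$, and it determines $u$ and $v$ when $0<\lambda<1$. Therefore

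$$\Theta(\lambda u-(1-\lambda)v):=\big(\lambda(1-\lambda)(\Psi(u)-\Psi(v)),\ 2\lambda-1\big)$$

defines a continuous odd map $X\to\mathbb R^{2n+2}\setminus\{0\}$. A null-homotopy of (4.1) deforms $\Theta|_{X_A}$ into a map depending only on $\lambda$. Thus $\Theta$ sends the mod 2 fundamental class of each $X_A$ to zero.

Let $\Sigma\subset X$ consist of the vectors whose fourth column is zero. It is a join of $n+1$ hexagons, on each of which $w\mapsto-w$ is the half-turn. Hence $\Sigma$ is a sphere of dimension $2n+1$ with its antipodal involution. By Borsuk's theorem, an odd self-map of a sphere has odd degree [10, Proposition 2B.6]. So $\Theta$ sends the mod 2 fundamental class of $\Sigma$ to a nonzero class.

Consider the $3^{n+1}$ balanced sets whose part in each row is $\{c,4\}$, with $c\in\{1,2,3\}$ depending on the row. A top-dimensional simplex of $X$ specifies in each row a positive position $i$ and a negative position $j\neq i$. The number of values of $c$ with $i\in\{c,4\}$ and $j\notin\{c,4\}$ is $0$ if $j=4$, is $2$ if $i=4$, and is $1$ otherwise. The simplex therefore lies in an odd number of these $X_A$ exactly when it lies in $\Sigma$. So the fundamental cycle of $\Sigma$ is the mod 2 sum of the fundamental cycles of these $X_A$, a contradiction. ∎
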